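# On the number of iterations of the exponential iterative method for nonsmooth equations

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine how many iterations the full-step exponential method of Śmietański can need in exact arithmetic. We consider maps $F$ with solution $(1,\dots,1)$ that differ from the identity by a map with Lipschitz constant $\gamma<1/3$ in the maximum norm. For triangular systems, the method converges from every positive starting point. Its worst-case iteration count over starting points in $[1/R,R]^n$, for large $R$, is the $(n-1)$-fold iterate of the tower function at $\Theta(R)$. Without triangularity, convergence is undecidable for one fixed piecewise affine map, and no computable function of $R$ bounds the iteration count of the convergent runs. Both lower bounds hold for arbitrarily small $\gamma$, on instances that the generalized Newton method solves in at most two steps.

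**KEYWORDS**
B-differential, exponential method, iteration complexity, lower bound, nonsmooth equations, undecidability

## 1 | INTRODUCTION

Let $F=(f_1,\dots,f_n)^T:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous, and suppose that we have to solve

$$F(x)=0. \tag{1}$$

The generalized Newton method of Qi [1] adds to $x^{(k)}$ a correction $h^{(k)}$ computed from a matrix $V_k$ in the B-differential $\partial_BF(x^{(k)})$. Building on a scalar formula of Chen and Li [2], Śmietański [3] proposed to apply this correction multiplicatively:

$$V_kh^{(k)}=-F(x^{(k)}),\qquad x_i^{(k+1)}=x_i^{(k)}\exp\bigl(h_i^{(k)}/x_i^{(k)}\bigr). \tag{2}$$

His theorem gives local superlinear convergence at semismooth, BD-regular solutions. It must be read for solutions without zero components, since for $f(x)=x$ the iteration is $x\mapsto x/e$. Only such solutions occur below. On the basis of experiments, he also relates the number of iterations to the position of the starting point, and suggests that (2) can outperform other generalized Newton methods.

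On the positive orthant, (2) is Newton's method in the variables $\ln x_i$. Burachik et al. [4] proved local quadratic convergence for such changes of variables in the smooth case and studied their global behavior experimentally. An inexact version of (2) with backtracking, together with a global convergence result, appeared in [5]. Permenter [6] proved polynomial bounds for interior-point methods that work in logarithmic variables. We know of no earlier worst-case bound for (2) itself.

We ask how far the local theorem of [3] can be turned into a global, quantitative one. We assume that the solution is $\mathbf 1=(1,\dots,1)^T$ and that $x-F(x)$ has Lipschitz constant $\gamma<1/3$ in the maximum norm. This is a favorable setting, in which every generalized Newton step reduces the error by a fixed factor. Define the tower function by

$$\operatorname{tw}(t)=1\quad(0\le t<1),\qquad \operatorname{tw}(t+1)=e^{\operatorname{tw}(t)},$$

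and let $\operatorname{tw}^{j}$ be its $j$-fold composition, with $\operatorname{tw}^0(t)=t$.

For triangular systems and starting points in $[1/R,R]^n$, with $R$ large, we show that the worst-case number of iterations is

$$\operatorname{tw}^{\,n-1}(\Theta(R)),$$

with constants depending only on $\gamma$. The count is thus linear in $R$ for one unknown and a tower of height $\Theta(R)$ for two. Each further unknown turns the previous count into the height of a new tower. For general systems in a sufficiently large fixed dimension, we show that there is no computable bound, even among the runs that converge.

The closest lower bound that we know is due to Chen and Xia [7]. They use bidiagonal absolute value equations with an arbitrarily small contraction constant to force exponentially many steps of a least-index rule. Undecidability for the iteration of piecewise affine maps goes back to Moore [8]. That result does not apply here: the Newton map of a piecewise affine $F$ takes only finitely many values, so all unbounded memory must come from the exponential in (2).

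Section 2 collects estimates for a single step. Triangular systems are treated in Section 3 and general systems in Section 4. Section 5 contains a numerical example and conclusions.

## 2 | PRELIMINARIES

We use the maximum norm and its induced matrix norm. The set $\partial_BF(x)$ consists of all limits of Jacobians of $F$ along sequences of differentiability points tending to $x$.

Fix $0<\gamma<1/3$ and put

$$\rho=\frac{2\gamma}{1-\gamma}<1,\qquad \delta=\frac{1-\rho}{12}.$$

Let $\mathcal F_n(\gamma)$ be the class of maps $F(x)=x-G(x)$ such that $G$ has Lipschitz constant at most $\gamma$ and $G(\mathbf 1)=\mathbf 1$. For such a map, $\mathbf 1$ is the only solution of (1). Every $V\in\partial_BF(x)$ has the form $I-A$ with $\|A\|\le\gamma$, and is therefore nonsingular. We call $F$ *triangular* if each $f_i$ depends only on $x_1,\dots,x_i$.

A *run* is a sequence generated by (2) in exact arithmetic from a positive starting point, with any choice of $V_k\in\partial_BF(x^{(k)})$. Its *iteration count* is

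$$K=\inf\{k:\ \|x^{(k)}-\mathbf 1\|\le 1/2\}.$$

We write $x^+$ for the successor of $x$ and $z=x+h$ for the Newton point. We call $z_i$ the *target* of coordinate $i$. In terms of the *height* $u=\ln x_i$ and the *depth* $d=-u$, formula (2) reads $u^+=u-1+z_ie^{-u}$. In particular,

$$\begin{aligned}
z_i=1:&\quad u^+=u-1+e^{-u}=e^d-d-1,\\
z_i=0:&\quad d^+=d+1,\\
z_i=-1:&\quad d^+=e^d+d+1.
\end{aligned} \tag{3}$$

For the target $1$ we have

$$u^+\ge\max\{0,u-1\},\qquad u^+<u\ \text{ if }u>0,\qquad u^+\le u-\tfrac12\ \text{ if }x_i\ge2. \tag{4}$$

A coordinate whose target is always $1$ converges to $1$. We also use the inequalities $\operatorname{tw}(t)\ge\lfloor t\rfloor+1$ and $\operatorname{tw}(t+1)\ge2\operatorname{tw}(t)$.

Put $\varepsilon_i(x)=\max_{j\le i}|x_j-1|$. The first part of the next lemma is a standard estimate; compare Griewank et al. [9].

**Lemma 1.** *Let $F\in\mathcal F_n(\gamma)$, and suppose that $i=n$ or that $F$ is triangular. Then $\varepsilon_i(z)\le\rho\,\varepsilon_i(x)$. If $\varepsilon_i(x)\le\delta$, then also $\varepsilon_i(x^+)\le\frac{1+\rho}2\,\varepsilon_i(x)$.*

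*Proof.* We have
$$(I-A)(z-\mathbf 1)=G(x)-G(\mathbf 1)-A(x-\mathbf 1).$$
The first $i$ rows involve only the first $i$ coordinates. Hence $(1-\gamma)\varepsilon_i(z)\le2\gamma\,\varepsilon_i(x)$.

Let $\varepsilon=\varepsilon_i(x)\le\delta$ and $j\le i$. Then $|h_j|\le2\varepsilon$ and $x_j\ge3/4$. Since $0\le e^t-1-t\le t^2$ for $|t|\le1$, we obtain
$$|x_j^+-z_j|\le h_j^2/x_j\le6\varepsilon^2\le\tfrac{1-\rho}2\,\varepsilon. \qquad\square$$

**Lemma 2.** *There is a constant $C_1=C_1(\gamma)$ with the following property. Suppose that $y_0>0$ and that, for $0\le k<T$,*
$$y_{k+1}=y_k\exp\bigl(\theta_k(1/y_k-1)\bigr),\qquad|\theta_k-1|\le\rho,\qquad|y_k-1|>\delta.$$
*Then $T\le C_1W$, where $W=\max\{y_0,1/y_0\}$.*

*Proof.* The variable $w=1/y$ follows the Ricker recursion $w^+=we^{\theta(1-w)}$ with $0<\theta<2$. It has the classical enveloping property (see Cull [10])

$$|w^+-1|<|w-1|\qquad(w>0,\ w\ne1). \tag{5}$$

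Indeed, $(1-s)e^{2s}<1+s$ for all $s>0$. This gives $w<w^+<1+s$ when $w=1-s$, and $1-s<w^+<w$ when $w=1+s$.

While $w>2$, each step lowers $\ln w$ by at least $1-\rho$. So within $1+(\ln W)/(1-\rho)$ steps we have $e^{-2W}\le w\le2$. While $w<1/2$, each step raises $\ln w$ by at least $(1-\rho)/2$. By (5), at most $1+4W/(1-\rho)$ further steps lead into $[1/2,2]$.

By (5) and compactness, one more step gives $|w-1|\le\eta$ for some $\eta=\eta(\gamma)<1$, and this inequality persists. On the compact set
$$|w-1|\le\eta,\qquad |1/w-1|\ge\delta,\qquad|\theta-1|\le\rho,$$
the decrease in (5) is bounded below by a positive constant. The number of remaining steps is therefore bounded in terms of $\gamma$. $\square$

The last lemma describes the source of the slow convergence. While one coordinate descends, a negative target makes another one extremely small. When that target returns to $1$, the small coordinate becomes extremely large.

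**Lemma 3.** *Let $b>7$, $a=2\ln b+3$ and $S\ge a$. Suppose that one coordinate starts at height at least $S+a$, has target $1$ for $L$ steps, and then has value at most $b$. Suppose that another coordinate starts in $[1,b)$ and has target $-1$ during these steps. Then its final depth satisfies*
$$d\ge\operatorname{tw}(S)+a,$$
*and one further step with target $1$ gives it height at least $d$.*

*Proof.* By (4), $L\ge S+\ln b+3$. By (3), the second coordinate has nonnegative depth after $\lceil\ln b\rceil$ steps, and depth at least $2$ after one more. At least $S+1$ steps remain, and each satisfies $d^+\ge e^d$. Hence
$$d\ge\operatorname{tw}(S+1)\ge2\operatorname{tw}(S)\ge\operatorname{tw}(S)+a.$$
Finally, $e^d-d-1\ge d$ for $d\ge2$. $\square$

## 3 | TRIANGULAR SYSTEMS

In this section, $b=1+2/\gamma>7$ and $a=2\ln b+3$. The lower bound uses the map

$$f_1(x)=x_1-1,\qquad f_i(x)=x_i-1-\gamma\max\{x_{i-1}-b,0\}\quad(2\le i\le n). \tag{6}$$

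It is triangular and belongs to $\mathcal F_n(\gamma)$. It is piecewise affine, hence strongly semismooth, and it equals $x-\mathbf 1$ near the solution. Thus it satisfies the strongest hypotheses of [3, Theorem 1].

**Theorem 1** (Worst-case iteration count). *There are constants $C$ and $R_0$, depending only on $\gamma\in(0,1/3)$, such that the following statements hold for all $n\ge1$ and $R\ge R_0$.*

*(i) For every triangular $F\in\mathcal F_n(\gamma)$, every run starting in $[1/R,R]^n$ converges to $\mathbf 1$ and satisfies*
$$K\le\operatorname{tw}^{\,n-1}(CR).$$

*(ii) For the map (6), every run starting in $(0,1/R]\times[1,2]^{n-1}$ satisfies*
$$K\ge\operatorname{tw}^{\,n-1}(R/2).$$
*From the same starting points, the generalized Newton method reaches the solution in one step.*

*Proof.* (i) We first bound the growth of $M_k=\max_j|\ln x_j^{(k)}|$. Lemma 1 gives $\|h^{(k)}\|\le2e^{M_k}$, so
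$$M_{k+1}\le M_k+2e^{2M_k}\le3e^{2M_k}.$$
Choose $c\ge3$ with $e^c\ge C_1$, and put $Y_k=2M_k+c$. Then $Y_{k+1}\le(6+c)e^{2M_k}\le e^{Y_k}$. With $m=\lceil2\ln R+c\rceil$ we have $Y_0\le\operatorname{tw}(m)$. Therefore

$$C_1e^{M_k}\le e^{Y_k}\le\operatorname{tw}(k+m+1). \tag{7}$$

Let $T_0=0$, and let $T_i$ be the first $k$ with $\varepsilon_i(x^{(k)})\le\delta$. By Lemma 1, this inequality holds for all later $k$ as well.

Suppose that $T_{i-1}$ is finite. For $T_{i-1}\le k<T_i$, the iterate $x=x^{(k)}$ satisfies $\varepsilon_i(x)=|x_i-1|>\delta$. Lemma 1 then gives $h_i=\theta(1-x_i)$ with $|\theta-1|\le\rho$, so Lemma 2 applies to coordinate $i$. It yields $T_1\le C_1R$ and, by (7),
$$T_i\le T_{i-1}+\operatorname{tw}(T_{i-1}+m+1).$$
The integers $N_i=T_i+m+2$ thus satisfy
$$N_i\le N_{i-1}+\operatorname{tw}(N_{i-1}-1)\le2\operatorname{tw}(N_{i-1}-1)\le\operatorname{tw}(N_{i-1}).$$
Since $N_1\le CR$ for a suitable $C$, we get $K\le T_n\le\operatorname{tw}^{n-1}(CR)$. Convergence follows from Lemma 1.

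(ii) A matrix in $\partial_BF(x)$ has unit diagonal and subdiagonal entries $-\gamma\chi_i$, $1\le i<n$. Here $\chi_i=1$ if $x_i>b$, $\chi_i=0$ if $x_i<b$, and $\chi_i\in\{0,1\}$ if $x_i=b$. The Newton equation becomes

$$z_1=1,\qquad z_{i+1}=1+\gamma\chi_i(z_i-b). \tag{8}$$

At the starting point all $\chi_i$ vanish, so $z=\mathbf 1$. This proves the assertion about the Newton method.

Put $S_i=\operatorname{tw}^{i-1}(R/2)$. Say that an iterate is *of type $i$* if $\ln x_i\ge S_i+a$ and all other coordinates lie in $[1,b)$. Choose $R_0\ge2a$ so that $R-\ln R-1\ge R/2+a$ for $R\ge R_0$. Then $x^{(1)}$ is of type 1, by (3) and (4).

Start from an iterate of type $i<n$, and let $L$ be the number of consecutive steps with $\chi_i=1$. During these steps, the other coordinates stay below $b$. By (8), coordinate $i+1$ has target $1+\gamma(1-b)=-1$, and all other targets are $1$. Hence $L$ is finite, and $x_i\le b$ after these steps. In the next step all $\chi_j$ vanish and all targets are $1$. By Lemma 3 and (4), the resulting iterate is of type $i+1$.

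The run therefore reaches an iterate of type $n$. Every iterate up to that time has a coordinate that is at least $b$ or less than $1/2$. Afterwards all targets are $1$, and $\ln x_n\ge a$ for at least $\lfloor S_n\rfloor$ further steps. Thus $K\ge S_n$. $\square$

*Remark 1.* The convergence in (i) needs triangularity already for $n=2$. Replace the first component in (6) by $x_1-1-\gamma\max\{x_2-b,0\}$. The map remains in $\mathcal F_2(\gamma)$, and the argument for (ii) now applies to the two coordinates alternately. The heights exceed $\operatorname{tw}^j(R/2)$ for every $j$. So every run starting in $(0,1/R_0]\times[1,2]$ is unbounded.

A line search prevents the large jumps, but the usual one still has a cost of tower type. Fix $\kappa\in(0,1)$ and $\sigma\in(0,1/2]$. Try the points $x_i(\tau)=x_i\exp(\tau h_i/x_i)$ for $\tau=1,\kappa,\kappa^2,\dots$, and accept the first one with

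$$\|F(x(\tau))\|\le(1-\sigma\tau)\|F(x)\|. \tag{9}$$

We do not claim that this rule coincides with the algorithm of [5].

**Proposition 1.** *Apply this rule to (6) with $n=2$ and $x^{(0)}=(R,1)$, where $\ln R\ge2a$. Before the error falls to $1/2$, a single line search rejects at least*
$$\frac{\operatorname{tw}(\ln R-a)}{2\ln(1/\kappa)}$$
*trial points.*

*Proof.* If $x_1\ge2$ and $0<x_2\le1$, then $\|F(x)\|=x_1-1$. While $\chi_1=1$, we have $x_1>7$, and the full step gives $2<x_1^+<x_1/2$ and $x_2^+<x_2$. So the full step satisfies (9).

At the first iterate with $\chi_1=0$, we have $2<x_1\le b$. By Lemma 3, $x_2=e^{-d}$ with $d\ge\operatorname{tw}(\ln R-a)+a\ge2a$. Now $h=\mathbf 1-x$, so $x_1(\tau)<b$ and
$$\ln x_2(\tau)=-d+\tau(e^d-1).$$
Condition (9) forces $x_2(\tau)\le b$. Hence $\tau\le(d+\ln b)/(e^d-1)\le e^{-d/2}$, which gives the bound. $\square$

## 4 | GENERAL SYSTEMS

In view of Remark 1, one might hope to recognize the divergent runs, or at least to bound the iteration count of the convergent ones. Neither is possible.

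**Theorem 2** (No computable bound). *There is a dimension $n$ such that, for every $\gamma\in(0,1/3)$, the class $\mathcal F_n(\gamma)$ contains a piecewise affine map with finitely many pieces, rational coefficients, and the following properties.*

*(i) The generalized Newton method reaches $\mathbf 1$ in at most two steps from every starting point.*

*(ii) There are a computable sequence of positive rational points $\xi_m$ and an undecidable set $H\subset\mathbb N$ such that every run from $\xi_m$ converges to $\mathbf 1$ if $m\in H$, and is unbounded if $m\notin H$.*

*(iii) There is no computable $\Psi:\mathbb N\to\mathbb N$ such that, for every integer $R\ge1$, all convergent runs starting in $[1/R,R]^n$ satisfy $K\le\Psi(R)$.*

We first show that the targets can be prescribed almost freely. In this section, $b\ge1000$ is an integer, $b_1=b$ and $b_2=b^2$. Assign the *levels* $0,1,2$ to the intervals $(-\infty,b_1]$, $[b_1,b_2]$ and $[b_2,\infty)$. A *reading* of $x$ is a vector $\lambda\in\{0,1,2\}^n$ such that each $x_i$ lies in the interval of level $\lambda_i$. It is unique unless some coordinate equals a threshold. Coordinate $i$ is *raised* in this reading if $\lambda_i\ge1$.

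**Lemma 4.** *Let $P:\{0,1,2\}^n\to\{-1,0,1\}^n$ satisfy $P(0)=\mathbf 1$, and $P_i(\lambda)=1$ whenever $\lambda_i\ge1$. For every sufficiently large $b$, there is a rational piecewise affine $F\in\mathcal F_n(\gamma)$ with the following property. For all $x$ and all $V\in\partial_BF(x)$, the Newton point equals $P(\lambda)$ for some reading $\lambda$ of $x$.*

*Proof.* By induction over the componentwise order, there are integer vectors $c_\mu$ such that
$$P(\lambda)=\mathbf 1+\sum_{0\ne\mu\le\lambda}c_\mu\qquad\text{for all }\lambda.$$
Define
$$g_\mu(x)=\max\Bigl\{0,\ \min_{j:\,\mu_j\ge1}\frac{x_j-b_{\mu_j}}{b_{\mu_j}-1}\Bigr\},\qquad G(x)=\mathbf 1-\sum_{\mu\ne0}c_\mu g_\mu(x),$$
and put $F(x)=x-G(x)$. Then $G(\mathbf 1)=\mathbf 1$. The Lipschitz constant of $G$ is at most $\sum_\mu\|c_\mu\|/(b-1)$, which is at most $\gamma$ for large $b$.

Finitely many hyperplanes divide $\mathbb R^n$ into open regions on which the reading $\lambda$ is constant and each minimum is attained at a fixed index. On such a region, $g_\mu=0$ unless $\mu\le\lambda$. If $\mu\le\lambda$, then $g_\mu(x)=(x_j-b_{\mu_j})/(b_{\mu_j}-1)$ for some raised coordinate $j$. This affine function equals $-1$ at $P(\lambda)$, because $P_j(\lambda)=1$. Hence the affine map that represents $F$ on the region vanishes at $P(\lambda)$.

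Every $V\in\partial_BF(x)$ is the matrix of such an affine map, for a region whose closure contains $x$. That map agrees with $F$ at $x$, so its unique zero is the Newton point. $\square$

*Proof of Theorem 2.* We simulate a counter machine. A counter is stored as the number of exponentiations by which the depth or height of a coordinate exceeds the elapsed time.

**Step 1: the machine.** By a theorem of Minsky [11, Chapter 14], there is a fixed program for two counters such that the set $H$ of those $m$ for which it halts on input $(m,0)$ is undecidable. Its instructions are "increment", "test for zero and decrement if positive", and "halt".

We convert it into a machine with three registers and finitely many states, one of which is the halting state. Each register holds a nonnegative integer and is either *open* or *closed*. A cycle in a nonhalting state $q$ has two phases.

- *Waiting.* Each open register with positive value is decreased by one and stays open. Each open register that already had value zero becomes closed.
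- *Transition.* From $q$ and the set of open registers, the machine chooses a state $q'\ne q$. For each closed register it also chooses one of the actions *keep*, *increment* and *open*.

A register opened with value $c$ is found open in exactly the next $c$ transitions, and is then closed with value zero. By incrementing a second register in these transitions, the machine moves the value there. It also learns whether $c=0$, and by omitting the first increment it moves $\max\{c-1,0\}$ instead. Moving a counter to the third register and back therefore implements the test-and-decrement instruction. A parity bit in the nonhalting states ensures $q'\ne q$.

Started with closed registers holding $(m,0,0)$, this machine halts exactly when $m\in H$.

**Step 2: the map.** We use one coordinate for each register, one *timer* $s_q$ for each state $q$, and three *flags* $p_1,p_2,p_3$. Their number $n$ does not depend on $\gamma$. Define $P$ by the following rules.

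(A) If the halting timer is raised, or no timer is raised, all targets are $1$.

(B) Otherwise, raised coordinates have target $1$ and the others have target $0$, except as stated in (C).

(C) Suppose that exactly one timer $s_q$ is raised, that it has level 1, and that $q$ is not the halting state. Let $\nu$ be the number of raised flags. Take the transition that the machine chooses in state $q$ when the open registers are the raised ones. If $\nu<3$, the flag $p_{\nu+1}$ has target $1$. The timer $s_{q'}$ and the registers that are not raised have the targets in Table 1.

**TABLE 1** Targets during a transition

| Coordinate | $\nu=0$ | $\nu=1$ | $\nu=2$ | $\nu=3$ |
|---|---|---|---|---|
| timer $s_{q'}$ | $0$ | $0$ | $-1$ | $1$ |
| register to be kept | $0$ | $0$ | $-1$ | $-1$ |
| register to be incremented | $-1$ | $-1$ | $-1$ | $-1$ |
| register to be opened | $0$ | $0$ | $0$ | $1$ |

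Lemma 4 provides $b$ and $F$. Every Newton point lies in $\{-1,0,1\}^n$, where the only reading is $0$. This proves (i). Along a run, we fix at each step a reading that gives the Newton point of that step.

**Step 3: the encoding.** Put
$$\alpha_0=\beta_0=b,\qquad\alpha_{j+1}=e^{\alpha_j/8},\qquad\beta_{j+1}=e^{8\beta_j},\qquad I_j=[\alpha_j,\beta_j].$$
Then $\alpha_j<\beta_j$ for $j\ge1$, and

$$\alpha_{j+1}\ge100\beta_j\qquad(j\ge0). \tag{10}$$

For $j=0$ this follows from $b\ge1000$. The induction step is $\alpha_{j+2}\ge e^{12.5\beta_j}\ge100\beta_{j+1}$. Since $e^{d/2}\le e^d\pm(d+1)\le e^{2d}$ for $d\ge250$, we also have

$$d\in[\alpha_j/4,\,4\beta_j]\quad\Longrightarrow\quad e^d\pm(d+1)\in I_{j+1}. \tag{11}$$

By (3), from such a depth the target $-1$ produces a depth in $I_{j+1}$, and the target $1$ produces a height in $I_{j+1}$.

Suppose that the machine begins its $\ell$th cycle in state $q$, where $\ell\ge1$ and $q$ may be the halting state. We say that $x^{(k)}$ *encodes* this configuration if $k\le\beta_{2\ell-1}$ and the following conditions hold.

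- (a) The timer $s_q$ has height in $I_{2\ell}$.
- (b) A closed register with value $c$ has depth in $I_{2\ell+2c}$.
- (c) An open register with value $c$ has height in $[\alpha_j-k,\beta_j]$, where $j=2\ell+2c-1$.
- (d) The flags and the other timers have heights in $[-4\beta_{2\ell-2},\beta_{2\ell-1}]$. The halting timer has height at most $0$ unless it is $s_q$.

The endpoints of the intervals $I_j$ are computable. So we can compute from $m$ a positive rational point $\xi_m$ that encodes the initial configuration with $k=0$ and $\ell=1$. The coordinates in (d) can be set equal to $1$.

**Step 4: one cycle.** Let $x^{(k)}$ encode a configuration with a nonhalting state $q$. We show that a later iterate encodes the next configuration. Write
$$A=\alpha_{2\ell},\qquad B=\beta_{2\ell},\qquad D=\beta_{2\ell-1}.$$
By (10), $B\ge A\ge100D$ and $D\ge100\beta_{2\ell-2}\ge100b$.

*Waiting.* Let $k'=k+T$ be the first index after $k$ at which $s_q$ is not read at level 2. Before $k'$, rule (B) applies without exception, and the halting timer keeps a nonpositive height. By (4), the height of $s_q$ at $k'$ lies in $[2\ln b-1,2\ln b]$, and

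$$A-2\ln b\le T\le2B,\qquad k'+4\le3B. \tag{12}$$

The other coordinates fall into three groups.

1. Flags, other timers, and open registers with value zero start with $|u|\le D$. In every step their height falls by an amount between $1/2$ and $1$, whether or not they are raised. At $k'$ their depth lies in
$$[T/2-D,\ T+D]\subset[A/4,\,3B].$$

2. A closed register with value $c$ gains depth $T$. At $k'$ its depth lies in $[\alpha_j/4,3\beta_j]$, where $j=2\ell+2c$.

3. An open register with value $c\ge1$ has $j\ge2\ell+1$ in (c). By (4), the target $1$ preserves the bounds in (c) as the iteration index grows. By (10) and (12), its height stays at least $100B-3B$ up to the index $k'+4$. So it remains raised, with target $1$.

Thus the raised registers at $k'$ are exactly those that are open after the waiting phase. Every register that is now closed, with value $c\ge0$, has depth in $[\alpha_j/4,3\beta_j]$ for $j=2\ell+2c$. The flags and the timers other than $s_q$ satisfy the same bounds with $j=2\ell$. Up to four further steps with target $0$ leave these depths in the range required by (11).

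*Transition.* At the indices $k',\dots,k'+3$, the timer $s_q$ is read at level 1, because its height decreases strictly and $2\ln b-4>\ln b$.

By induction on $\nu=0,1,2,3$, rule (C) applies at $k'+\nu$ with the correct transition, and the raised flags are exactly $p_1,\dots,p_\nu$. Indeed, a flag that receives target $1$ jumps to a height in $I_{2\ell+1}$ and stays raised during these steps. The closed registers and the other timers have nonpositive targets for $\nu\le2$, so none of them is raised before $k'+4$.

By Table 1 and (11), the following statements hold at $k'+4$.

- The timer $s_{q'}$ has height in $I_{2\ell+2}$.
- A closed register that had value $c$ has depth in $I_{2\ell+2c+2}$ if it was kept, and depth in $I_{2\ell+2c+4}$ if it was incremented. If it was opened, it has height in $I_{2\ell+2c+1}$.
- A register that stayed open still satisfies (c), because $2\ell+2c-1=2(\ell+1)+2(c-1)-1$.
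- The flags and $s_q$ have heights in $[0,\beta_{2\ell+1}]$. The remaining timers have heights in $[-4B,0]$.

Also $k'+4\le3B\le\beta_{2\ell+1}$. Hence $x^{(k'+4)}$ encodes the next configuration. Throughout the cycle, the coordinate $s_q$ has value greater than $b$.

**Step 5: the outcome.** If $m\notin H$, then (a) holds at some index for every $\ell$, and the run is unbounded.

If $m\in H$, some iterate encodes a halting configuration. Define $A$ and $D$ for it as in Step 4. The halting timer has height at least $A\ge100D$, so it stays raised for more than $3D$ steps. During these steps all targets are $1$.

By (d), (3) and (4), one such step brings the heights of all other timers into $[0,D]$. After at most $2D+1$ further steps, these timers lie in $[1,2]$, an interval that the target $1$ preserves. From then on, either the halting timer is raised or no timer is raised. So rule (A) applies forever, and the run converges to $\mathbf 1$. This proves (ii).

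Finally, suppose that a function $\Psi$ as in (iii) exists. Compute an integer $R_m$ with $\xi_m\in[1/R_m,R_m]^n$. Each cycle takes at least one iteration, and the error exceeds $1/2$ until the machine has halted. Hence $m\in H$ if and only if the machine halts within $\Psi(R_m)$ cycles. This would decide $H$, a contradiction. $\square$

## 5 | NUMERICAL EXAMPLE AND CONCLUSIONS

The behavior in Theorem 1 already appears with small data. For $n=2$ and $\gamma=1/4$, the map (6) is

$$F(x)=\begin{bmatrix}x_1-1\\ x_2-1-\frac14\max\{x_1-9,0\}\end{bmatrix}.$$

From $x^{(0)}=(0.1,1)$, the generalized Newton method needs one step. Table 2 lists the first iterates of (2), obtained from (3) and (8).

**TABLE 2** The first iterates from $(0.1,1)$, with decimal values rounded

| $k$ | $x_1^{(k)}$ | $\ln x_2^{(k)}$ | $z_2$ |
|---|---|---|---|
| 0 | 0.1 | $0$ | $1$ |
| 1 | 810.3 | $0$ | $-1$ |
| 2 | 298.5 | $-2$ | $-1$ |
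| 3 | 110.2 | $-10.39$ | $-1$ |
| 4 | 40.9 | $<-32510$ | $-1$ |
| 5 | 15.4 | $<-\exp(32510)$ | $-1$ |
| 6 | 6.05 | $<-\exp\exp(32510)$ | $1$ |
| 7 | 2.63 | $>\exp\exp\exp(32500)$ | $1$ |

From $k=7$ on, $\ln x_2$ falls by less than one per step. The run converges, in the end quadratically, but it needs more than $\exp\exp\exp(32500)$ iterations to reduce the error from $0.9$ to $0.5$. In double precision, $x_2^{(4)}$ underflows to zero and the next step is undefined.

The local convergence result of [3] therefore extends to a global one for triangular maps in $\mathcal F_n(\gamma)$. The best possible iteration bound is an iterated tower, which Theorem 1 determines up to the constant in its innermost argument. Without triangularity, global convergence fails in dimension two, and in some fixed dimension no computable bound exists. Making the nonlinearity weaker removes none of these effects. We have not determined the smallest dimension in which Theorem 2 holds.
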